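\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\card}{card}

\title[Mizohata--Takeuchi Estimates for Random Balls]
{A Short Proof of Mizohata--Takeuchi Estimates for Randomly Selected Unit Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E$ be the Fourier extension operator of a compact $C^1$ hypersurface in
$\R^d$, $d\ge2$. Take a boundedly overlapping cover of $B_R$ by unit balls,
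keep each ball independently with probability $\sim1/R$, and let $w$ be the sum
of the indicator functions of the balls kept. For smooth hypersurfaces,
Mulherkar proved by a chaining-type argument that, with high probability,
$\int|Eg|^2w\lesssim_\epsilon R^\epsilon\|g\|_2^2$ for all $g$. We give a short,
self-contained proof with $\log R$ in place of $R^\epsilon$. It uses
Plancherel's theorem and elementary properties of orthogonal projections, and
needs no entropy estimate, matrix concentration theorem or trace inequality.
We also show that, with high probability, these weights satisfy the
Mizohata--Takeuchi inequality with no loss in $R$.
\end{abstract}

\maketitle

\section{Introduction}

Fix $d\ge2$ and a compact $C^1$ hypersurface $\Sigma\subseteq\R^d$, possibly
with boundary. Write $\sigma$ for its surface measure and
\[
Eg(x)=\int_\Sigma e^{2\pi i\omega\cdot x}g(\omega)\,d\sigma(\omega)
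\]
for its extension operator. Given a weight $w\ge0$, we are interested in
\[
Q(w):=\sup_{\|g\|_{L^2(\Sigma)}\le1}\int_{\R^d}|Eg(x)|^2w(x)\,dx .
\]
The \emph{Mizohata--Takeuchi conjecture} predicted that
\begin{equation}\label{eq:MT}
Q(w)\lesssim\sup_{T\in\T}w(T),
\end{equation}
where $\T$ is the family of $1$-neighborhoods of lines and $w(T)=\int_Tw$.

For weights supported in the ball $B_R$, and strictly convex $C^2$ hypersurfaces
of nonvanishing curvature, Carbery, Iliopoulou and Wang \cite{CIW} proved
\eqref{eq:MT} with a loss of $R^{\frac{d-1}{d+1}+\epsilon}$. Some loss is
necessary. Cairo \cite{Cairo} found logarithmic counterexamples, and Cairo and
Zhang \cite{CZ} found hypersurfaces for which a power of $R$ is lost. A power
loss has recently been established for every smooth hypersurface whose second
fundamental form is nonzero somewhere \cite{CFKOZZ}.

Random weights behave much better. Carbery \cite{Carbery} used them to obtain
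weights on $B_R$ of mass about $R^{d-1}$ which give every tube mass
$O(\log R)$. Mulherkar \cite{M} then proved that such random weights typically
satisfy $Q(w)\lesssim_\epsilon R^\epsilon$. The purpose of this paper is to give
a simple proof of that theorem.

\subsection{The Random Weight and the Main Result}
We use the model of \cite{M}. Let $R\ge3$, and let $\alpha_1,\dots,\alpha_n$ be
balls of radius $1$, each meeting $B_R$, such that
\[
\one_{B_R}\le\sum_{k=1}^n\one_{\alpha_k}\le\kappa
\]
for a fixed constant $\kappa$. Thus $n\sim R^d$. Let $\delta_1,\dots,\delta_n$
be independent $\{0,1\}$-valued random variables with mean $\delta\in(0,1]$, and
set
\[
w=\sum_{k=1}^n\delta_k\one_{\alpha_k}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
For this random weight, $\E Q(w)\lesssim\delta R+\log R$. Moreover, outside an
event of probability $O\big(R^{-1}+(\delta R^d)^{-1}\big)$, we have:
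\begin{enumerate}
\item $\int_{\R^d}|Eg|^2w\lesssim(\delta R+\log R)\int_\Sigma|g|^2\,d\sigma$ for
all $g\in L^2(\Sigma)$;
\item $\sup_{T\in\T}w(T)\lesssim\delta R+\log R$;
\item $w(B_R)\sim\|w\|_1\sim\delta R^d$.
\end{enumerate}
The constants depend only on $d$, $\Sigma$ and $\kappa$.
\end{theorem}

The same conclusions follow for $w\one_{B_R}$, if one wants a weight supported
in $B_R$. Taking $\delta\sim1/R$ gives the main theorem of \cite{M} and its
version in expectation (Theorems 6 and 9 there), with $R^\epsilon$ improved to
$\log R$. Taking $\delta\sim R^{\lambda-1}$ gives \cite[Theorem 8]{M}.

Properties (2) and (3) are routine. The substance is in property (1), which we
deduce from a moment bound.

\begin{proposition}\label{prop:moment}
There is $C=C(d,\Sigma,\kappa)$ such that, for every integer $p\ge1$,
\[
\E\big[Q(w)^{p+1}\big]\le C^pR^d(\delta R+p)^p .
\]
\end{proposition}

With two further standard facts about binomial random variables, the same proof
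gives \eqref{eq:MT} itself at the densities considered in \cite{M}.

\begin{theorem}[No Loss]\label{thm:noloss}
Fix $0\le\lambda<1$ and suppose that $\delta\sim R^{\lambda-1}$. With
probability $1-O(1/R)$, both $w$ and $w\one_{B_R}$ satisfy \eqref{eq:MT}, with
a constant independent of $R$.
\end{theorem}

\subsection{Earlier Methods and Ideas Behind the Proof}
The proof in \cite{M}, which is the only one we know in the literature, treats
$Q(w)$ as the supremum of a stochastic process and follows Talagrand's approach
to Bourgain's $\Lambda(p)$ theorem. It combines Maurey's empirical method, a
duality theorem for metric entropy, Bennett's inequality, a dyadic decomposition
and a packing argument. It then uses Taylor expansion and local constancy to
pass from $|\int_{\alpha_k}Eg|^2$ to $\int_{\alpha_k}|Eg|^2$. Entropy methods
are applied to related problems in \cite{CM} and \cite{M2}.

We cut $w$ into about $R$ parallel layers. After splitting $\Sigma$ into graphs
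and normalizing, $Q(w)$ becomes the norm of a sum $S=\sum_jX_j$ of independent
operators, one for each layer. Plancherel's theorem says that $0\le X_j\le I$
and $\E X_j\le\delta I$.

At this point one could appeal to the theory of matrix concentration
\cite{Rudelson,AW,Tropp}, in a form valid in infinite dimensions \cite{Minsker}.
That would move the difficulty into the noncommutative Khintchine inequality,
the Golden--Thompson inequality or Lieb's concavity theorem. The more elementary
treatments \cite{MJCFT,Tropp2} use exchangeable pairs or symmetrization,
together with trace inequalities. We replace all of this with one observation.
When computing the mean of a product of the $X_j$, the average over the $j$th
layer can be moved inwards from both ends until it meets $X_j$, and there it
gains a factor $\delta$. So the moments of $S$ are no larger than those of a
binomial random variable, like the one that counts the selected balls in a
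single tube.

The closest earlier work on this step is by Boedihardjo \cite{B}, to whom the
comparison with scalar Bernoulli variables is due. He proves it for traces of
matrices by expanding into products and applying H\"older's inequality for
Schatten norms and the Araki--Lieb--Thirring inequality. Our
Lemma~\ref{lem:word} is an operator norm version whose proof needs neither. We
do not know a reference for this proof. The device of viewing a random operator
as a fixed operator on a larger Hilbert space is standard; see \cite{BKNPW} for
a recent use of it in matrix concentration.

\subsection{Structure and Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:word} proves the lemma on products, and
Section~\ref{sec:moment} deduces Proposition~\ref{prop:moment}.
\item Section~\ref{sec:main} completes the proof of Theorem~\ref{thm:main}.
Nothing after it is needed for that theorem.
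\item The rest of Section~\ref{sec:prob} treats Theorem~\ref{thm:noloss} and
Carbery's model. The appendix proves the two scalar facts used for
Theorem~\ref{thm:noloss}.
\end{itemize}

\noindent\textbf{Notation:}
\begin{itemize}
\item $A\lesssim B$ and $A=O(B)$ mean $A\le CB$, and $A\sim B$ means
$A\lesssim B\lesssim A$. Constants may depend on $d$, $\Sigma$, $\kappa$ and on
the fixed parameters in a hypothesis such as $\delta\sim R^{\lambda-1}$. They
never depend on $R$ or on the exponents $p,q$.
\item Inner products are linear in the first variable. For self-adjoint
operators, $X\le Y$ means that $\inp{Xg}{g}\le\inp{Yg}{g}$ for all $g$.
\item All probability spaces are finite, so every expectation is a finite sum.
\end{itemize}

\section{A Lemma on Products of Independent Operators}\label{sec:word}

\begin{lemma}\label{lem:word}
Let $\Omega=\Omega_1\times\dots\times\Omega_m$ be a product of finite
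probability spaces. For each $j$, let $X_j$ be a random self-adjoint operator on
a Hilbert space $\cH$ which depends only on the $j$th coordinate and satisfies
$0\le X_j\le I$ and $\E X_j\le\delta I$. Then, for all $q\ge1$ and all indices
$j_1,\dots,j_q$,
\begin{equation}\label{eq:word}
\big\|\E[X_{j_1}\cdots X_{j_q}]\big\|\le\delta^{\card\{j_1,\dots,j_q\}} .
\end{equation}
Consequently $S=X_1+\dots+X_m$ satisfies
\begin{equation}\label{eq:power}
\big\|\E[S^q]\big\|\le\sum_{j_1,\dots,j_q=1}^m\delta^{\card\{j_1,\dots,j_q\}}
\le(\delta m+q)^q .
\end{equation}
\end{lemma}

\begin{proof}
Let $X_j$ act pointwise on $\cK=L^2(\Omega;\cH)$, and let $P_j$ be the
orthogonal projection on $\cK$ which averages over the $j$th coordinate. Then
$P_j$ commutes with $X_i$ and $P_i$ for $i\ne j$, and $P_jX_jP_j=(\E X_j)P_j$.
Since $X_j^2\le X_j$, we get
\begin{equation}\label{eq:gain}
\|P_jX_jP_j\|\le\delta,\qquad
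\|P_jX_j\|^2=\|X_jP_j\|^2=\|P_jX_j^2P_j\|\le\delta .
\end{equation}

Put $W=X_{j_1}\cdots X_{j_q}$. Take unit vectors $f,h\in\cH$ and regard them as
constant functions on $\Omega$, so that
$\inp{(\E W)f}{h}_{\cH}=\inp{Wf}{h}_{\cK}$. For each index $j$ occurring in $W$,
insert one $P_j$ just before the leftmost $X_j$ and another just after the
rightmost $X_j$. For example,
\[
X_1X_2X_3X_1X_2X_1\quad\text{becomes}\quad
(P_1X_1)(P_2X_2)(P_3X_3P_3)\,X_1\,(X_2P_2)(X_1P_1).
\]
This does not change $\inp{Wf}{h}_{\cK}$, because the two copies of $P_j$ can be
commuted out to the two ends of the product, and $P_jf=f$, $P_jh=h$.

An index that occurs once now contributes the factor $P_jX_jP_j$. An index that
occurs more than once contributes $P_jX_j$, $X_jP_j$ and possibly some factors
$X_j$ of norm at most $1$. In either case the product of the norms is at most
$\delta$, by \eqref{eq:gain}. This proves \eqref{eq:word}.

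Expanding $S^q$ gives the first inequality in \eqref{eq:power}. For the second,
choose the indices one at a time. Each is either a repetition (at most $q$
choices, of weight $1$) or new (at most $m$ choices, of weight $\delta$).
\end{proof}

\section{Proof of Proposition \ref{prop:moment}}\label{sec:moment}

\noindent\textbf{Reduction to a Graph:}
By compactness, $\Sigma$ is a disjoint union of $O(1)$ measurable pieces, each
contained in a $C^1$ graph of bounded slope over a coordinate hyperplane. By the
triangle and Cauchy--Schwarz inequalities, $Q(w)$ is at most the sum of the
corresponding quantities for the pieces. So, at the cost of a factor $C^p$, we
may assume that $\Sigma=\{(\xi,\phi(\xi)):\xi\in U\}$ with
$U\subseteq\R^{d-1}$, and that $d\sigma=J(\xi)\,d\xi$ with $J\le J_0\lesssim1$.
For every $t\in\R$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int_{\R^{d-1}}|Eg(x',t)|^2\,dx'=\int_U|g(\xi,\phi(\xi))|^2J(\xi)^2\,d\xi
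\le J_0\|g\|_{L^2(\Sigma)}^2 .
\end{equation}

\medskip
\noindent\textbf{A Decomposition into Layers:}
Partition $[-R-1,R+1]$ into $m\sim R$ intervals of length at most $1$. Let $w_j$
be the sum of the terms $\delta_k\one_{\alpha_k}$ for which the last coordinate
of the center of $\alpha_k$ lies in the $j$th interval. Then $w=\sum_jw_j$, and
the $w_j$ depend on disjoint blocks of the variables $\delta_k$. There are
horizontal slabs $V_j$ of thickness $3$ such that
\begin{equation}\label{eq:slab}
0\le w_j\le\kappa\one_{V_j},\qquad\E w_j\le\delta\kappa\one_{V_j}.
\end{equation}

Let $\cH=L^2(\Sigma)$ and $e_x(\omega)=e^{-2\pi i\omega\cdot x}$, so that
$Eg(x)=\inp{g}{e_x}$ and $\|e_x\|\lesssim1$. With $L=3\kappa J_0$, define
\[
X_jg=\frac1L\int\inp{g}{e_x}\,e_x\,w_j(x)\,dx,
\qquad\text{so that}\qquad
\inp{X_jg}{g}=\frac1L\int|Eg|^2w_j .
\]
By \eqref{eq:planch} and \eqref{eq:slab}, we have $0\le X_j\le I$ and
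$\E X_j\le\delta I$. Thus Lemma~\ref{lem:word} applies to $S=\sum_jX_j$, and
$Q(w)=L\|S\|$.

\medskip
\noindent\textbf{Estimating the Norm:}
Applying $S^p$ to the integral that defines $Sg$ gives
\[
S^{p+1}g=\frac1L\int\inp{g}{e_x}\,S^pe_x\,w(x)\,dx .
\]
Since $S$ is self-adjoint and $w\le\kappa\one_{B_{R+2}}$, it follows that
\[
\|S\|^{p+1}=\|S^{p+1}\|\lesssim\int_{B_{R+2}}\|S^pe_x\|\,dx .
\]
The vector $e_x$ is not random, so $\E\|S^pe_x\|^2=\inp{\E[S^{2p}]e_x}{e_x}$.
By Cauchy--Schwarz and \eqref{eq:power},
\begin{equation}\label{eq:norm}
\E\|S\|^{p+1}\lesssim R^d\,\big\|\E[S^{2p}]\big\|^{1/2}
\le R^d(\delta m+2p)^p .
\end{equation}
As $m\sim R$, this proves Proposition~\ref{prop:moment}.\qed

\section{Probabilistic Estimates}\label{sec:prob}

\subsection{Proof of the Main Theorem (Theorem \ref{thm:main})}\label{sec:main}
Take $p=\lceil\log R\rceil$, so that $R^{1/p}\le e$.

\medskip
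\noindent\emph{Property (1).} Proposition~\ref{prop:moment} gives
\[
\E Q(w)\le\big(\E[Q(w)^{p+1}]\big)^{1/(p+1)}\lesssim\delta R+\log R .
\]
By Markov's inequality, $Q(w)$ exceeds $e$ times the middle quantity with
probability at most $e^{-p-1}\le1/R$.

\medskip
\noindent\emph{Property (2).} Let $z_k$ be the center of $\alpha_k$. For
$1\le a,b\le n$, let $Z_{ab}$ be the sum of the $\delta_k$ for which $z_k$ is
within distance $4$ of the segment $[z_a,z_b]$. By bounded overlap, this sum has
$O(R)$ terms. The balls that meet a tube $T$ have centers within distance $2$ of
its axis. If $z_a$ and $z_b$ are the first and last of these centers in the
direction of the axis, then all of them are within distance $4$ of $[z_a,z_b]$.
Hence $\sup_Tw(T)\lesssim\max_{a,b}Z_{ab}$. By \eqref{eq:power} with $\cH=\C$,
\[
\Big(\E\max_{a,b}Z_{ab}^p\Big)^{1/p}
\le\Big(\sum_{a,b}\E Z_{ab}^p\Big)^{1/p}
\lesssim n^{2/p}(\delta R+p)\lesssim\delta R+\log R .
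\]
Markov's inequality gives (2) outside an event of probability at most $1/R$.

\medskip
\noindent\emph{Property (3).} Both $w(B_R)$ and $\|w\|_1$ have the form
$\sum_kc_k\delta_k$ with $0\le c_k\lesssim1$ and $\sum_kc_k\sim R^d$. Such a sum
has mean $\sim\delta R^d$ and variance $O(\delta R^d)$. By Chebyshev's
inequality, it is within a factor $2$ of its mean outside an event of
probability $O((\delta R^d)^{-1})$.\qed

\subsection{Removing the Loss (Theorem \ref{thm:noloss})}
We may assume that $R$ is large. It is enough to show that
$Q(w)\lesssim\sup_Tw(T\cap B_R)$ with probability $1-O(1/R)$.

If $\lambda>0$, this follows from Theorem~\ref{thm:main}. Indeed, (1) gives
$Q(w)\lesssim R^\lambda$. Since $B_R$ is covered by $O(R^{d-1})$ tubes, (3)
gives a tube with $w(T\cap B_R)\gtrsim R^\lambda$.

Now let $\lambda=0$, so that $\delta m\lesssim1$. The middle sum in
\eqref{eq:power} is exactly $\E Z^q$, where $Z$ is a sum of $m$ independent
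$\{0,1\}$-valued variables of mean $\delta$. By Lemma~\ref{lem:binomial} in the
appendix, we may therefore replace $(\delta m+2p)^p$ in \eqref{eq:norm} by
$(Cp/\log(2p))^p$. The proof of property (1) then gives
\[
Q(w)\lesssim\frac{\log R}{\log\log R}
\]
with probability at least $1-1/R$. Lemma~\ref{lem:heavy} supplies a tube with at
least this order of mass.\qed

\subsection{Comparison with Carbery's Model}
In Carbery's construction \cite{Carbery} the number of balls is fixed in
advance. The bound $R^\epsilon$ for that model is \cite[Proposition 29]{M}. We
recover it from Theorem~\ref{thm:main}, borrowing from \cite{M} the truncation
of multiplicities at $2d$.

\begin{proposition}
Draw $N\sim R^{d-1}$ of the balls $\alpha_k$ uniformly at random, with or
without replacement, and let $\tilde w$ be the sum of their indicator functions.
Then $\E Q(\tilde w)\lesssim\log R$.
\end{proposition}

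\begin{proof}
We always have $Q(\tilde w)\le\sigma(\Sigma)\|\tilde w\|_1\lesssim N$, so we may
assume that $R$ is large. Let $F(s)$ be the mean of $Q$ for the weight given by
a uniformly random set of $s$ balls. Since $Q$ is monotone in the weight, $F$ is
nondecreasing. Consider $w$ with $\delta=2N/n\sim1/R$. The set of selected balls
is uniform given its size, and by Chebyshev's inequality its size is at least
$N$ with probability at least $1/2$. Hence $F(N)\le2\E Q(w)\lesssim\log R$,
which is the claim without replacement.

With replacement, the set of balls drawn is again uniform given its size, which
is at most $N$. The probability that some ball is drawn $2d$ or more times is at
most $n(N/n)^{2d}\lesssim R^{-d}$. Therefore
$\E Q(\tilde w)\le2dF(N)+O(NR^{-d})\lesssim\log R$.
\end{proof}

\section{Appendix}

The following standard facts are used only for Theorem~\ref{thm:noloss}. The
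first is the usual bound for moments by the moment generating function; compare
\cite{Ahle}. The second is the classical maximal load argument for balls in
bins.

\begin{lemma}\label{lem:binomial}
If $Z$ is binomial with parameters $m$ and $\delta$, and $q\ge2$, then
\[
\E Z^q\le\big(e^{\delta m}q/\log q\big)^q .
\]
\end{lemma}

\begin{proof}
The inequality $x\le e^x$ at $x=(Z\log q)/q$ gives $Z^q\le(q/\log q)^qq^Z$. Also
$\E q^Z=(1+\delta(q-1))^m\le e^{\delta mq}$.
\end{proof}

\begin{lemma}\label{lem:heavy}
If $\delta\sim1/R$ and $R$ is large, then with probability $1-O(1/R)$,
\[
\sup_{T\in\T}w(T\cap B_R)\gtrsim\frac{\log R}{\log\log R}.
\]
\end{lemma}

\begin{proof}
Choose $\gtrsim R^{d-1}$ parallel segments of length $R/2$ in $B_{R/2}$, at
mutual distance at least $5$. Each meets at least $R/4$ of the balls $\alpha_k$.
These balls lie in $B_R$, and no ball meets two segments.

Let $t=\lfloor\log R/(2\log\log R)\rfloor$, and divide the balls meeting a given
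segment into $t$ groups of size $\gtrsim R/t$. Each group contains a selected
ball with probability $\gtrsim1/t$, and so with probability at least $1/\log R$
when $R$ is large. The segment therefore meets at least $t$ selected balls with
probability at least $(\log R)^{-t}\ge R^{-1/2}$. These events are independent
for different segments, so all of them fail with probability at most
$\exp(-cR^{d-3/2})\lesssim1/R$. Finally, the balls meeting one segment are
covered by $O(1)$ tubes. If at least $t$ of these balls are selected, one of the
tubes has $w(T\cap B_R)\gtrsim t$.
\end{proof}

\end{document}
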